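# Analytic Rigidity of Metric Learning for Co-embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the decisions of an association score can be reproduced exactly, on every finite data set, by a Euclidean co-embedding of fixed dimension with arbitrary features. For real-analytic scores we give a local characterization. If inner products in $\mathbb R^r$ suffice, then near each point of a dense open subset of the regular decision boundary, a positive multiple of the score is an inner product of analytic features in $\mathbb R^r$. When every center has its own threshold, it follows that geodesic distance on a simply connected symmetric space can be reproduced in fixed dimension if and only if the space is flat or has rank one. In the same setting, the planar $\ell_p$ distance, $1\le p<\infty$, can be reproduced if and only if $p$ is rational. Link prediction with the minimum of two embedded thresholds can always be reproduced, while its soft-minimum version in dimension five cannot. The lower bounds are qualitative and give no growth rate.

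## 1 Introduction

A *co-embedding* relates two sets of objects by assigning a vector to each object and a score to each pair. Mirzazadeh et al. (2015) showed that, for scores built from a Euclidean distance and embedded thresholds, training can be posed as convex metric learning. They proposed this as a common framework for co-embedding. Other scores have since come into use, including distances in hyperbolic space (Nickel & Kiela, 2017), in products of curved spaces (Gu et al., 2019) and in symmetric spaces of higher rank (López et al., 2021). Which of these lie outside the Euclidean framework, once it is allowed arbitrary features and any fixed dimension?

The required dimension is essentially the *sign-rank* (Paturi & Simon, 1986). Lower bounds on sign-rank come from counting (Alon et al., 1985; Ben-David et al., 2002), spectral arguments (Forster, 2002; Razborov & Sherstov, 2010) and topology (Frick et al., 2026). Recent work treats intersections of halfspaces (Bun et al., 2019; Bun & Juvekar, 2026) and multi-vector retrieval (Agarwal et al., 2026). A single analytic score in fixed dimension presents a different difficulty. On a compact box, its decision matrices always contain constant submatrices of constant density (Chernikov & Starchenko, 2018). In that situation, the VC dimension, Forster's method and the rectangle method all give bounded estimates (Hatami et al., 2022).

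This paper shows that, for analytic scores, arbitrary features are locally no more powerful than analytic ones. Near a generic regular point of the decision boundary, the sign-rank equals the smallest rank of a positive analytic multiple of the score. The competing features may be discontinuous and may change with the data set. No margin is assumed, and the score need not have any symmetry.

The closest result in spirit is that of Parcet et al. (2025), who characterize the smooth relations that locally define bounded Schur multipliers on Schatten classes. Their zero-curvature condition is the flat case of our argument. In the curved case we extract a measurable functional equation from the finite embeddings and then improve its regularity. This follows a familiar plan for functional equations (Járai, 2005), but here the equation holds only on an unknown set of positive measure.

Two case studies, on link prediction and on non-Euclidean distances, then use the local theorem to settle global questions.

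## 2 Metric Learning and Sign-Rank

In the model of Mirzazadeh et al. (2015), objects $x$ and $y$ receive embeddings $u(x),v(y)\in\mathbb R^d$. Two further points $u_0,v_0$ define thresholds $t_1(x)=\|u(x)-u_0\|^2$ and $t_2(y)=\|v(y)-v_0\|^2$. The multi-label rule predicts the sign of

$$t_1(x)-\|u(x)-v(y)\|^2=2\langle u(x)-u_0,\,v(y)-u_0\rangle-\|v(y)-u_0\|^2. \tag{1}$$

With indicator features, the embeddings of a finite data set are unrestricted.

Let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R$ be a score with its threshold already subtracted. Its *sign-rank* $\operatorname{sr}(\Phi)$ is the least $r$ such that, on all finite subsets of $\mathcal X$ and $\mathcal Y$, some maps $u,v$ into $\mathbb R^r$ satisfy

$$\Phi(x,y)\,\langle u(x),v(y)\rangle>0\quad\text{whenever }\Phi(x,y)\ne0 .$$

It is infinite if no such $r$ exists.

Expression (1) has rank at most $d+1$. Conversely, taking $u_0=0$ and shrinking $v$ makes (1) reproduce the nonzero signs of an inner product on a finite set. So the dimension that (1) needs to reproduce $\Phi$ on all finite data sets is $\operatorname{sr}(\Phi)$ or $\operatorname{sr}(\Phi)-1$.

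Our upper bounds use a standard domination trick (compare Hatami et al., 2022). Suppose a decision follows a kernel $F_1$ when $f(x)>g(y)$ and a kernel $F_2$ when $f(x)<g(y)$. On a finite set, for large $K$, it follows

$$e^{K(f(x)-g(y))}F_1(x,y)+e^{-K(f(x)-g(y))}F_2(x,y), \tag{2}$$

whose rank is at most the sum of the two ranks.

## 3 Association Scores as Metric Learning

Let $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$ be open. The *regular boundary* of $\Phi$ is the set where $\Phi=0$, $\nabla_x\Phi\neq0$ and $\nabla_y\Phi\ne0$.

**Theorem 1.** *Let $\Phi$ be real analytic with $\operatorname{sr}(\Phi)\le r<\infty$. Every point in a dense, relatively open subset of the regular boundary has a product neighborhood on which*

$$J(x,y)\,\Phi(x,y)=\langle u(x),v(y)\rangle \tag{3}$$

*for an analytic function $J>0$ and analytic maps $u,v$ into $\mathbb R^r$.*

**Local coordinates.** Near a regular boundary point, order the coordinates as $x=(a,s)$ and $y=(b,t)$, with $s,t$ scalar, so that the boundary is a graph $s=H(a,y)$ with $H_t\ne0$. Call the point *curved* if, after reordering $a$ and $b$,

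$$\partial_{a_1}\big(H_{b_1}/H_t\big)\neq0. \tag{4}$$

Around a curved point choose a *patch* $X\times Y$. Here $X=\mathbb A\times I$, the sets $\mathbb A$ and $Y$ are small balls, and $I$ is an interval containing $H(\mathbb A\times Y)$. The graph description and (4) are required to hold on a neighborhood of the closure.

Let $\Sigma$ be the boundary within the patch, and call its points *flags*. Flags are parametrized by $(a,y)$ through $x(a,y)=(a,H(a,y))$. They are also parametrized by $(x,b)$ through a map $y(x,b)=(b,T(x,b))$. The two charts give the same null sets. Direct differentiation gives

$$\partial_{b_1}(T_{a_1}/T_s)=-H_t\,\partial_{a_1}(H_{b_1}/H_t),$$

so the roles of $x$ and $y$ can be exchanged near every flag.

We use three kinds of equation for $\Sigma$.

- A *measurable equation of rank $\rho$* consists of measurable maps $u:A\to\mathbb R^\rho$ and $v:B\to\mathbb R^\rho$, with $A\subset X$ and $B\subset Y$, and a set $E\subset\Sigma\cap(A\times B)$ of positive measure in $\Sigma$. We require $\langle u,v\rangle=0$ on $E$ and $\langle u,v\rangle\ne0$ almost everywhere on $A\times B$.
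- A *formal equation of rank $\rho$* at a flag is a pair of $\mathbb R^\rho$-valued formal power series $\hat u(x),\hat v(y)$ centered there, with $\langle\hat u,\hat v\rangle\ne0$ and $\langle\hat u(x(a,y)),\hat v(y)\rangle=0$.
- An *analytic equation* is a formal equation whose series converge.

*Proof of Theorem 1.* The points at which (3) holds form a relatively open set. It therefore suffices to find one in every nonempty open part of the regular boundary.

Suppose this part has no curved point. Then $H_b/H_t$ is locally independent of $a$, so the functions $H(a,\cdot)$ all have the same level sets. The boundary is locally $f(x)=g(y)$, with $g=H(a_0,\cdot)$, and (3) holds with rank two. Also $r\ge2$, since this relation contains a $2\times2$ sign matrix with exactly one negative entry.

Otherwise choose a patch. Propositions 1, 4 and 5 below give an analytic equation of rank at most $r$. Write its kernel as $F=\Phi^eJ_0$, where $e\ge1$ and $J_0$ does not vanish identically on $\Sigma$. The kernel $\partial_t^{e-1}F$ still has rank at most $r$. It equals $\Phi J$, where $J=e!\,\Phi_t^{e-1}J_0$ on $\Sigma$. Move to a flag with $J\neq0$ and change sign if necessary. □

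The *local sign-rank* at a point is the least sign-rank of a product neighborhood. The *local analytic rank* is the least $r$ for which (3) holds near the point. Either may be infinite.

**Corollary 1.** *For real-analytic $\Phi$, the two local ranks agree on a dense open subset of the regular boundary.*

*Proof.* The local sign-rank never exceeds the local analytic rank. On an open set where it is always infinite, the two agree. In any other nonempty open set it attains a finite minimum on an open subset, and Theorem 1 applies there. □

## 4 Limits of Finite Co-embeddings

Fix a patch. Finite embeddings can involve widely separated scales, so a naive limit of their kernels may vanish near all of $\Sigma$. We avoid this by normalizing one coordinate at a time. Lemmas 1–4 are proved in the appendix.

**Proposition 1.** *If $\operatorname{sr}(\Phi)\le r$, the patch has a measurable equation of rank at most $r$.*

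*Proof.* **Part 1: Limit features.** Consider random pairs $(x_N,u_N)$ with $x_N$ uniform on $X$ and $u_N\in\mathbb R^r$. Call the sequence *admissible* if, for each $y$ in a fixed countable dense subset of $Y$, there are unit vectors $v_N$ with

$$\Pr\big[\Phi(x_N,y)\langle u_N,v_N\rangle\le0\big]\to0 .$$

Such a sequence is obtained by rounding $x_N$ to finer and finer finite grids and applying the hypothesis. Admissibility survives passing to subsequences, invertible linear changes of $u_N$, and multiplication by positive random scalars. It also survives sufficiently small independent noise, since at stage $N$ we need only protect the first $N$ values of $y$.

A *limit feature* in $\mathbb R^k$ is a limit in law $(x,p)$ of $(x_N,p_N)$, where $p_N$ lists the first $k$ coordinates of an admissible sequence.

Any random vector $p$ splits its probability space, up to a null set, into countably many events $P_i$, called *pieces*, with the following property. There is a subspace $L_i$ such that, on $P_i$, the vector $p$ lies in $L_i$ and lies in any given proper subspace of $L_i$ with probability zero. To construct the pieces, successively remove the subspaces of dimension $0,1,2,\dots$ that still carry mass. Every subevent of $P_i$ of positive probability has the same property.

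Say that $y$ *meets* an event $P$ if $\Pr[P\mid x=x(a,y)]>0$ for a set of $a$ of positive measure. We prove the following for $k=0,\dots,r$.

> $(I_k)$ There are a bounded limit feature in $\mathbb R^k$ and pieces $P_1,\dots,P_l$ with $L_1+\dots+L_l=\mathbb R^k$, such that the set of $y$ meeting all these pieces has positive measure.

The case $k=0$ is trivial, with one piece.

**Part 2: The inductive step.** Assume $(I_k)$ with $k<r$. Apply Lemma 2 to the sets $X_i=\{x:\Pr[P_i\mid x]>0\}$, obtaining $B\subset Y$ and $c>0$. Define a probability measure by

$$\nu(P)\ \propto\ \int_B\int_{\mathbb A}\Pr\big[P\cap(P_1\cup\dots\cup P_l)\mid x=x(a,y)\big]\,da\,dy .$$

Its density with respect to the original measure is a function of $(x,p)$.

Each function $y\mapsto\int\Pr[P_i\mid x=x(a,y)]\,da$ is positive on $B$. We can therefore choose $0<\eta<1/2$ so that

$$\nu(P)\le\eta\ \Longrightarrow\ \big|\{y\in B: y\text{ does not meet }P_i\setminus P\}\big|<c/l\quad\text{for all }i. \tag{5}$$

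By Skorokhod's theorem, realize the sequence so that $(x_N,p_N)\to(x,p)$ almost surely. Let $q_N$ be coordinate $k+1$ of $u_N$, perturbed by small independent uniform noise. The noise makes

$$\epsilon_N=\inf\big\{\epsilon:\ \nu(|q_N-\langle w,p_N\rangle|\le\epsilon)\ge1-\eta\text{ for some }w\in\mathbb R^k\big\}$$

positive. Choose $w_N$ that achieves the bound with $\epsilon=2\epsilon_N$, and replace $q_N$ by $(q_N-\langle w_N,p_N\rangle)/\epsilon_N$.

Along a subsequence, $(x,p,q_N)$ converges in law to $(x,p,q)$, with $q\in[-\infty,\infty]$. The marginal of $(x,p)$ is fixed, so convergence also holds under $\nu$. The portmanteau theorem gives

$$\nu(|q|\le2)\ge1-\eta,\qquad \nu\big(|q-\langle w,p\rangle|<\tfrac12\big)\le1-\eta\quad\text{for all }w. \tag{6}$$

The vector $p^+=(p,q)/(1+|q|)$, read as $(0,\pm1)$ when $q=\pm\infty$, is a bounded limit feature in $\mathbb R^{k+1}$. Intersect its pieces with $P_1,\dots,P_l$ and with the events that $q$ is finite or infinite. Call the resulting events of positive probability *cells*. The subspace of a finite cell in $P_i$ projects onto $L_i$. The subspace of an infinite cell is the last coordinate axis.

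Suppose $p^+$ does not satisfy $(I_{k+1})$. Let $B_i$ consist of those $y\in B$ that meet no finite cell in $P_i$. By (5) and (6), $|B_i|<c/l$. For almost every $y\in B\setminus\bigcup_iB_i$, the subspaces of the cells met by $y$ sum to a proper subspace that projects onto $\mathbb R^k$. This sum is the graph of a linear form $\langle w(y),\cdot\rangle$. In particular, such a $y$ meets no infinite cell.

Consider two flags $(x,y)$ and $(x,y')$ with $x\in X_i$. Some cell in $P_i$ has positive conditional probability at $x$. By Fubini's theorem, for almost all such triples both $y$ and $y'$ meet that cell. Thus almost every pair of $i$-neighbors, in the sense of Lemma 2, meets a common cell in $P_i$.

If $y\in B_i$, this common cell is infinite, which forces $y'\in\bigcup_jB_j$. That union has measure less than $c$, so Lemma 2(a) shows that every $B_i$ is null.

The common cell is therefore finite, and so $w(y)-w(y')\perp L_i$. By Lemma 2(b), the projection of $w(y)$ onto each $L_i$ is almost everywhere constant. Hence $w(y)$ is a constant $w$, and $q=\langle w,p\rangle$ holds $\nu$-almost surely. This contradicts (6).

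**Part 3: The equation.** Take $(x,p)$ from $(I_r)$ and write $p=p(x,\theta)$, with $\theta$ independent and uniform on $[0,1]$. For every $y$ there is a unit vector $v_y$ with

$$\Phi(x,y)\langle p,v_y\rangle\ge0\quad\text{almost surely.}$$

For the countable dense set this follows by taking a limit of $v_N$. A further limit gives it for all $y$.

For fixed $b$, apply the Lebesgue differentiation theorem to the $L^1(da\,d\theta)$-valued function $t\mapsto p(x(\cdot,(b,t)),\cdot)$. For almost every $y=(b,t)$, its averages from the left and from the right both converge to its value. The two averages use opposite sides of the boundary of $y$. Consequently $\langle p(x(a,y),\theta),v_y\rangle=0$ for almost all $(a,\theta)$.

Since $L_1+\dots+L_l=\mathbb R^r$, the vector $v_y$ has a nonzero projection onto some $L_i$. So for one index $i$, and a set of $y$ of positive measure meeting $P_i$, the matrix

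$$\int \mathbb E\big[pp^\top\mathbf 1_{P_i}\mid x=x(a,y)\big]\,da$$

has a nonzero null vector in $L_i$. Choose such a vector $v(y)$ measurably.

On $P_i$, the product $\langle p(x,\theta),v(y)\rangle$ vanishes at almost every flag. By the defining property of a piece, it is nonzero at almost every pair $(x,y)$. Fubini's theorem provides a value of $\theta$ for which both statements hold and the flags in $P_i$ have positive measure. Set $u=p(\cdot,\theta)$ on that section of $P_i$. □

## 5 Regularity

We first remove redundancy from the equation. Write $E_y=\{a:(x(a,y),y)\in E\}$.

**Proposition 2.** *If the patch has a measurable equation, it has one of minimal rank $\rho\ge2$ such that:*

1. *the preimage of every proper subspace under $u$ or $v$ is null;*
2. *$u$ and $v$ are bounded and have first coordinate $1$;*
3. *for almost every $y$ and almost all $a_1,\dots,a_{\rho-1}\in E_y$, the vectors $u(x(a_i,y))$ are independent, and the same holds with $x$ and $y$ exchanged.*

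*Proof.* Take an equation of minimal rank. Rank one is impossible, because $u$ and $v$ are nonzero almost everywhere. Restrict $A$ to a piece of $u$ that retains a part of $E$ of positive measure. The subspace of this piece is $\mathbb R^\rho$, since otherwise projecting $v$ onto it lowers the rank. Do the same for $v$. This gives Property 1. Dividing by the first coordinates and restricting again gives Property 2.

Suppose Property 3 fails. By Fubini's theorem we can fix $a_1,\dots,a_{\rho-2}$ so that, on a part of $E$ of positive measure, $u(x)$ lies in the span of the vectors $u(x(a_i,y))$. Choose measurably a nonzero $v'(y)$ that is orthogonal to these vectors and has last coordinate zero. By Property 1, $\langle u,v'\rangle\ne0$ almost everywhere. This is an equation of rank $\rho-1$, a contradiction. □

Fix such an equation. Its properties persist when $E$ is shrunk. We discard the points of $A$ and $B$ whose sections of $E$ are null. The independent vectors in Property 3 span $v(y)^\perp$, and $v_1(y)=1$. Hence

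$$e_1=0\ \text{ and }\ \langle u(x(a_i,y)),e\rangle=0\text{ for all }i\quad\Longrightarrow\quad e=0. \tag{7}$$

For non-integer $\sigma>0$, let $C^\sigma$ be the usual Hölder class with bounded derivatives. Call a map *almost $C^\sigma$* if its domain is, up to a null set, a countable union of sets on each of which it agrees with a globally defined $C^\sigma$ map. For $\sigma=0$ we ask only that it be bounded and measurable. Write $\Delta_hg(y)=g(y+h)-g(y)$.

**Proposition 3.** *The maps $u$ and $v$ are almost $C^\sigma$ for every non-integer $\sigma>0$.*

*Proof.* Suppose $u$ is almost $C^\sigma$. If $\sigma>0$, set $j=\lceil\sigma\rceil+1$ and $\beta=\min(\sigma,1)$. If $\sigma=0$, set $j=0$ and $\beta=1$. We show that $v$ is almost $C^{\sigma'}$ for all non-integer $\sigma'$ with

$$0<\sigma'<\sigma+c,\qquad c=\frac{\beta}{6(\rho+n+1)} .$$

Starting at $\sigma=0$ and alternating between $u$ and $v$ then proves the claim. By exhaustion, it suffices to show that every subset of $B$ of positive measure contains one on which $v$ agrees with a $C^{\sigma'}$ map. We may therefore shrink $E$ freely.

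**Part 1: Localization.** Assume $u$ is globally $C^\sigma$. Fix $a_1,\dots,a_{\rho-1}$ that satisfy Property 3 for a set of $y$ of positive measure. On that set, $v(y)$ is a rational function of the vectors $u(x(a_i,y))$. After shrinking, we may assume that $v$ is globally $C^\sigma$ too.

The map $y\mapsto(\mathbf 1_{E_y},u(x(\cdot,y)))$ takes values in a separable $L^1$ space. Choose a typical $y_0$ whose image lies in the essential range, and put $S=E_{y_0}$. By (7), there is a $\gamma>0$ with the following property. For every $\eta>0$, some compact $B'\subset B$ of positive measure satisfies

$$|S\setminus E_y|\le\eta,\qquad \int_S|\langle u(x(a,y)),e\rangle|\,da\ge2\gamma\|e\|\qquad(y\in B',\ e_1=0). \tag{8}$$

Take $\eta$ with $2(j+1)\eta\|u\|_\infty\le\gamma$.

**Part 2: A linear equation for differences.** Let $\delta=\|h\|$ be small, and put $D(y)=\delta^{-\sigma}\Delta_h^jv(y)$, which is uniformly bounded. Suppose $y,y+h,\dots,y+jh\in B'$. For $a\in S$ outside a set of measure $(j+1)\eta$, the product $\langle u(x(a,y+ih)),v(y+ih)\rangle$ vanishes for $i=0,\dots,j$.

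Take its $j$th difference. For $\sigma>0$, the mixed terms in the discrete Leibniz rule have size

$$O\big(\delta^{\min(i,\sigma)+\min(j-i,\sigma)}\big)=O(\delta^{\sigma+\beta}),\qquad 0<i<j.$$

Thus, for these $a$ and $x=x(a,y)$,

$$\langle u(x),D(y)\rangle+f(x,y)=O(\delta^\beta). \tag{9}$$

Here $f=0$ if $\sigma=0$. Otherwise, for arbitrary $x=(a,s)$,

$$f(x,y)=\delta^{-\sigma}\sum_{i=0}^j(-1)^{j-i}\binom ji\Big\langle u\big(x+x(a,y+ih)-x(a,y)\big),v(y)\Big\rangle .$$

The function $f$ is bounded and $\beta$-Hölder in $y$, uniformly in $x$ and $h$. To check this, split $u$ into its Taylor polynomial at $x$ and a remainder $R$. The $j$th difference of the polynomial part, and its derivative in $y$, are $O(\delta^j)$. At displacements $\xi,\xi'$ of size $O(\delta)$,

$$R(\xi)=O(\delta^\sigma),\qquad R(\xi)-R(\xi')=O\big(\delta^{\sigma-\beta}\|\xi-\xi'\|^\beta\big).$$

Changing $y$ to $y'$ moves each displacement by $O(\delta\|y-y'\|)$, and $v$ is $\beta$-Hölder. This proves the assertion.

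**Part 3: One more difference.** Consider the absolute loss

$$\Lambda(y,D)=\int_S\big|\langle u(x(a,y)),D\rangle+f(x(a,y),y)\big|\,da .$$

By (8), (9) and the choice of $\eta$, every $D'$ with the same first coordinate as $D(y)$ satisfies

$$\Lambda(y,D')-\Lambda(y,D(y))\ge\gamma\|D'-D(y)\|-O(\delta^\beta).$$

If $y,\dots,y+(j+1)h\in B'$, apply this at $y$ and at $y+h$ and add the inequalities:

$$\gamma\|D(y+h)-D(y)\|\le\sup_{D}|\Lambda(y+h,D)-\Lambda(y,D)|+O(\delta^\beta).$$

The supremum is over a fixed bounded set.

Round $D$ and the second argument of $f$ to an $\epsilon$-net with $O(\epsilon^{-\rho-n})$ points, where $\epsilon\ge\delta$. This costs $O(\epsilon^\beta)$. For each net point the integrand is a bounded function of $x$ alone, so Lemma 3 applies. The integral of the supremum over $y\in B'$ is therefore $O(\epsilon^\beta+\epsilon^{-\rho-n}\delta^{1/6})$. Taking $\epsilon=\delta^{1/(6(\rho+n+1))}$ gives

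$$\int_{\{y,\dots,y+(j+1)h\in B'\}}\|\Delta_h^{j+1}v(y)\|\,dy=O(\delta^{\sigma+c}).$$

Lemma 4 completes the step. □

Smoothness on a measurable set does not yet give a formal equation. A smooth injective function can have all its derivatives zero on a Cantor set of positive measure. The next proof excludes this behavior.

**Proposition 4.** *If the patch has a measurable equation of rank at most $r$, then some flag has a formal equation of rank at most $r$.*

*Proof.* Use the equation from Proposition 2, extending $u$ and $v$ by zero.

**Part 1: Comparing increments.** Let $S$ be a bounded set of positive measure in a coordinate domain. Draw $z$ uniformly from $S$ and put $z'=z+\delta\xi$, with $\xi$ standard Gaussian. Then $\Pr[z'\in S]\to1$ as $\delta\to0$. Call nonnegative functions $g_\delta(z,z')$ *tight on $S$* if

$$\lim_{K\to\infty}\limsup_{\delta\to0}\Pr[g_\delta(z,z')>K]=0 .$$

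Replacing the law of $(z,\xi)$ by an equivalent law does not change this notion.

Let $\pi$ be smooth and a submersion almost everywhere, and let $S'$ be the set where $\pi(z)$ has positive density. Lemma 1 applies to the maps $(z,\xi)\mapsto(\pi(z),(\pi(z')-\pi(z))/\delta)$. It shows that $g_\delta$ is tight on $S'$ if and only if its pullback by $\pi$ is tight on $S$.

Put $U=\|u(x')-u(x)\|$ and $V=\|v(y')-v(y)\|$. Both are positive almost surely, by Property 1.

First take $z=(y,a_1,\dots,a_{\rho-1})$ with all $a_i\in E_y$, and write $x_i=x(a_i,y)$. With probability tending to one, the perturbed flags also lie in $E$, and then

$$\langle u(x_i),v(y')-v(y)\rangle=-\langle u(x_i')-u(x_i),v(y')\rangle .$$

By (7), $V\le K(z)\max_iU_i$, where $K(z)$ is finite almost everywhere. Given $(y,y')$, the $U_i$ are independent and identically distributed. Jensen's inequality gives

$$\Pr[V>KU_1]^{\rho-1}\le\Pr[V>K\max_iU_i].$$

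Thus $V/U$ is tight on $E$. By symmetry, so is $U/V$.

Next consider triples $(x,y,\tilde x)$ with both flags in $E$, and let $\tilde U$ be the increment at $\tilde x$. The ratios $U/\tilde U$ and $\tilde U/U$ are tight on these triples. The projection to $(x,\tilde x)$ is a submersion wherever $\nabla_yH(a,y)$ and $\nabla_yH(\tilde a,y)$ are independent, which is almost everywhere by (4). So both ratios are tight on a set $S_2\subset A\times A$ of positive measure.

By separability of $L^1$, there is an $A_0\subset A$ of positive measure such that the sections of $S_2$ over any two points of $A_0$ overlap in positive measure. Comparing through a common third point shows that $U/\tilde U$ is tight on $A_0\times A_0$.

On this product set, $U$ and $\tilde U$ are independent copies. If $\epsilon_\delta>0$ is their median, then $U/\epsilon_\delta$ is tight on $A_0$. The laws of $\xi$ and $2\xi$ are equivalent, so $\epsilon_{2\delta}\le K\epsilon_\delta$ for some $K$ and all small $\delta$. Iterating gives a constant $C$ with

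$$\epsilon_\delta\ge\delta^C\quad\text{for all small dyadic }\delta. \tag{10}$$

**Part 2: Taylor series.** A $C^\sigma$ function that vanishes on a set has zero Taylor polynomial at each density point of that set. Proposition 3 therefore assigns well-defined formal series $\hat u_x$ and $\hat v_y$ to almost all $x\in A$ and $y\in B$. For the same reason, $\langle\hat u_x,\hat v_y\rangle$ vanishes formally on $\Sigma$ at almost every flag of $E$.

Suppose this product is the zero series at almost every such flag. Then, for almost every $x$, each nonconstant coefficient of $\hat u_x$ is orthogonal to $v(y)$ for almost all $y$ with $(x,y)\in E$. Its first coordinate is zero, so it vanishes by the symmetric form of (7). Proposition 3 now gives $U\le\delta^{C+1}$ with probability tending to one. This contradicts (10). □

The last step uses two facts about power series. First, a formal power series that is a quotient of convergent series is convergent. Second, if $\pi$ is an analytic map germ whose Jacobian is generically surjective, and $f$ is a formal series with $f\circ\pi$ convergent, then $f$ is convergent (Eakin & Harris, 1977).

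**Proposition 5.** *If some flag has a formal equation of rank at most $r$, then some flag has an analytic equation of rank at most $r$.*

*Proof.* Choose a formal equation $(\hat u,\hat v)$ whose rank $\rho$ is minimal over all flags, and let it be centered at $(x_0,y_0)$. The coordinates of each series are linearly independent over $\mathbb R$, and $\rho\ge2$. Replace the coordinate $t$ by $H(a_0,y)-s_0$, so that $x(a_0,(b,t))=(a_0,s_0+t)$. The vectors

$$c_\alpha(b,t)=\partial_a^\alpha\big[\hat u(x(a,(b,t)))\big]_{a=a_0}$$

are then power series in $t$ whose coefficients are analytic in $b$ on a common neighborhood.

These vectors are orthogonal to $\hat v$, and their rank over the fraction field is exactly $\rho-1$. Indeed, if it were smaller, a nonzero series with last coordinate zero would be orthogonal to all of them. That would give an equation of rank $\rho-1$.

Let $w$ be the cross product of $\rho-1$ independent $c_\alpha$. Then $(\hat u,w)$ is another minimal equation, and $w$ has coefficients analytic in $b$. We may divide $w$ by a power of $t$ and move $b_0$ slightly so that $w(y_0)\ne0$. The identities $\langle c_\alpha,w\rangle=0$ persist by analyticity in $b$, and $\hat u$ is unchanged.

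Perform this construction first with $x$ and $y$ exchanged. It lets us assume $\hat u(x_0)\ne0$, and hence $\hat u_1=1$ after reordering and dividing. Now construct $w$ as above.

The vector fields $Z_i=\partial_{b_i}-(H_{b_i}/H_t)\partial_t$ on $\Sigma$ annihilate functions of $x$. So every $Z^\alpha w$ is orthogonal to $\hat u(x(a,y))$. Their restrictions to $b=b_0$ are the analogues of the $c_\alpha$ with roles exchanged, so the vectors $Z^\alpha w$ have rank $\rho-1$. A nonzero cross product $M$ of them satisfies

$$M_i(a,b,t)=M_1(a,b,t)\,\hat u_i(x(a,(b,t))).$$

Each coefficient of $M$, as a series in $t$, converges in $(a,b)$. Compare coefficients at the lowest power of $t$ in $M_1$. This expresses $\hat u_i\circ\pi$ as a quotient of convergent series, where $\pi(a,b)=x(a,(b,0))$. So $\hat u_i\circ\pi$ converges.

By (4), $H_{b_1}(a,(b,0))$ is not identically zero, so $\pi$ has generically surjective Jacobian. Therefore $\hat u$ converges. The $c_\alpha$ and $w$ then converge as well. □

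## 6 Case Study: Link Prediction

We use Theorem 1 in the following form. If $\operatorname{sr}(\Phi)$ is finite, every nonempty open part of the regular boundary contains a point $(x_0,y_0)$ with this property: some linearly independent analytic functions $u_1,\dots,u_r$ near $x_0$ become dependent on $\{\Phi(\cdot,y)=0\}$ for all $y$ near $y_0$.

Dependence on a graph $s=s(a)$ through $x_0$ means that all $r\times r$ minors of the Taylor coefficient matrix of the functions $u_i(a,s(a))$ vanish. Each minor is a polynomial in finitely many Taylor coefficients of $s(a)$. This gives a simple test.

**Proposition 6.** *Let $u_1,\dots,u_r$ be independent analytic germs at $(a_0,0)$. Let $w_1,\dots,w_{r+1}$ be complex-valued analytic germs vanishing at $a_0$. Suppose that, for each $j$, the $u_i$ are dependent on $s=\epsilon w_j(a)$ for infinitely many $\epsilon$. Then $w_1,\dots,w_{r+1}$ are algebraically dependent over $\mathbb C$.*

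*Proof.* Change basis so that $u_i=s^{k_i}(f_i(a)+O(s))$, with the leading terms $s^{k_i}f_i$ independent. The minors are polynomials in $\epsilon$, so they vanish identically. Divide them by $\epsilon^{\sum k_i}$ and let $\epsilon\to0$. This shows that the functions $f_iw_j^{k_i}$ are dependent. Each $w_j$ is therefore algebraic over $\mathbb C(f_1,\dots,f_r)$, a field of transcendence degree at most $r$. □

For undirected links, Mirzazadeh et al. (2015) compare the squared distance with the smaller of two thresholds. Consider that score and its soft version:

$$\Phi_{\min}=\min(t_1,t_2)-\|u-v\|^2,\qquad \Phi_{\rm soft}=-\ln(e^{-t_1}+e^{-t_2})-\|u-v\|^2 .$$

**Corollary 2.** *On $\mathbb R^d\times\mathbb R^d$, $\operatorname{sr}(\Phi_{\min})\le2d+2$. For $d=5$ and orthonormal $u_0,v_0$, $\operatorname{sr}(\Phi_{\rm soft})=\infty$.*

*Proof.* For the first claim, apply (2) with $f=t_1$ and $g=t_2$. Each branch has rank at most $d+1$, and the branches agree at ties.

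For the second, rotate so that $u_0$ and $v_0$ are the second and fourth coordinate vectors. Restrict to

$$u=(a,p,\sqrt{1-a^2-p^2},0,0),\qquad v=(c,0,0,q,q'),\quad q'>0.$$

Then $\Phi_{\rm soft}$ has the sign of

$$e^{2ac}-\beta_1s-\beta_2,\qquad s=e^{2p},\quad\beta_1=e^{\|v\|^2-1},\quad\beta_2=e^{2q}.$$

Here $(a,s)$ and $(c,\beta_1,\beta_2)$ are local coordinates. A regular boundary point occurs at $a=p=c=0$, $q=-1/2$ and a suitable $q'>0$.

The boundaries through a point $(a_0,s_0)$ are the graphs

$$s-s_0=\beta_1^{-1}(e^{2ac}-e^{2a_0c}),$$

with $(c,\beta_1)$ ranging over an open set. For rationally independent values of $c$, the functions $e^{2ac}$ are algebraically independent. Finite sign-rank would contradict Proposition 6. □

## 7 Case Study: Non-Euclidean Distances

For a metric space, let $y=(c,R)$ consist of a center and a threshold $R>0$. Define the *ball score* $\Phi(x,y)=R-\operatorname{dist}(x,c)$.

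**Corollary 3.** *The ball score of a simply connected Riemannian symmetric space has finite sign-rank if and only if the space is flat or has rank one.*

*Proof.* We use the standard structure theory of symmetric spaces (Helgason, 1978).

**Part 1: Upper bounds.** In flat space, the squared distance is a kernel of finite rank. In a nonflat space of rank one, the cosine or hyperbolic cosine of a suitably scaled distance has finite rank and is strictly monotone in the distance. For spheres and real hyperbolic spaces it is the defining bilinear form. For the other projective and hyperbolic spaces it is an affine function of the trace form on rank-one idempotents. Subtracting a threshold adds at most one to the rank.

**Part 2: Reduction to three dimensions.** Every other symmetric space contains a totally geodesic submanifold locally isometric to $M\times\mathbb R$, where $M$ is a surface of nonzero constant curvature. To obtain it, take the surface associated with a restricted root, together with a line in the kernel of that root in a maximal flat. Such a submanifold preserves small distances. After rescaling, assume that $M$ has curvature $\pm1$.

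Write $x=(a,s)$ and take the center $(c,\tau)$. At small distances the decisions are given by the analytic score $R^2-\operatorname{dist}(a,c)^2-(s-\tau)^2$. Suppose its sign-rank is finite. Obtain $u_1,\dots,u_r$ at a point which, after translating $s$, is $(a_0,0)$. We may require $\tau\ne0$ and $\ell=\operatorname{dist}(a_0,c)>0$.

**Part 3: Freeing the parameters.** Put $w(a)=\operatorname{dist}(a,c)-\ell$. The sphere through $(a_0,0)$ has equation

$$s=\epsilon w+\mu(s^2+w^2),\qquad \mu=1/(2\tau),\quad\epsilon=2\ell\mu. \tag{11}$$

Let $(\sigma,\psi)$ and $(\ell,\varphi)$ be the polar coordinates of $a$ and $c$ about $a_0$. In curvature $-1$, the law of cosines gives

$$\sinh w+\lambda\cosh w=\lambda\cosh\sigma-\sinh\sigma\cos(\psi-\varphi),\qquad\lambda=\coth\ell. \tag{12}$$

Solve (12) and (11) as power series in normal coordinates at $a_0$. Every coefficient of $s(a)$ is a polynomial in $\epsilon,\mu,\lambda,\cos\varphi,\sin\varphi$, and so is every dependence minor.

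The minors vanish on an open set of $(\ell,\mu,\varphi)$. Since $\ell$ and $\coth\ell$ are algebraically independent, the minors vanish for all complex $\epsilon,\mu,\lambda$ and all $\varphi$. Set $\mu=0$ and $\lambda=1$. The $u_i$ are then dependent on every graph $s=\epsilon w_\varphi(a)$, where

$$w_\varphi=\ln\big(\cosh\sigma-\sinh\sigma\cos(\psi-\varphi)\big).$$

Restrict to the geodesic $\psi=0$ and take distinct $\varphi_1,\dots,\varphi_{r+1}\in(0,\pi)$. The arguments of the logarithms have simple complex zeros, at $\coth\sigma=\cos\varphi_j$, and no two share a zero. Continuation around one zero adds $2\pi i$ to one logarithm and fixes the others. A polynomial relation among the logarithms would persist under all these shifts, so it must be trivial. This contradicts Proposition 6.

In curvature $+1$, equation (12) becomes

$$\lambda\cos w-\sin w=\lambda\cos\sigma+\sin\sigma\cos(\psi-\varphi),\qquad \lambda=\cot\ell.$$

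Setting $\lambda=i$ gives the same logarithms for $iw$, as functions of $i\sigma$. The argument is otherwise unchanged. □

For example, the hyperbolic plane and the real line each admit a Euclidean co-embedding of fixed dimension, but their Riemannian product does not. Neither does the space of positive definite $2\times2$ matrices with its affine-invariant metric.

**Corollary 4.** *Suppose the ball score of a norm on $\mathbb R^m$ has finite sign-rank. Then every connected open part of the unit sphere near which the norm is analytic lies in an algebraic hypersurface. For $1\le p<\infty$, the planar $\ell_p$ ball score has finite sign-rank if and only if $p$ is rational.*

*Proof.* Let $S$ be such a part. Apply Theorem 1 near a boundary point whose direction lies in $S$, obtaining $x_0$, $(c_0,R_0)$ and $e=(x_0-c_0)/R_0\in S$. For $z_1,\dots,z_r\in S$ near $e$ and $R$ near $R_0$,

$$\det\big[u_i(x_0+R(z_j-e))\big]_{i,j}=0 .$$

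By analyticity this holds for all $0<R\le R_0$. Choose a basis of the $u_i$ with independent leading homogeneous polynomials $P_i$, and let $R\to0$. Then $\det[P_i(z_j-e)]=0$. A nonzero polynomial therefore vanishes on $S$ near $e$, and hence on all of $S$.

On the arc $z_1^p+z_2^p=1$ we have $1-z_2\sim z_1^p/p$ as $z_1\to0$. If the arc is algebraic, Puiseux's theorem forces $p$ to be rational.

Conversely, let $p=k/q$ and put $z_i=|x_i-c_i|/R$. The product

$$\prod_{\zeta_1^q=\zeta_2^q=1}(1-\zeta_1z_1^p-\zeta_2z_2^p)$$

is a real polynomial in $z_1,z_2$. On $(0,1)^2$, every real factor except $1-z_1^p-z_2^p$ is positive, and the remaining factors occur in conjugate pairs. So the product has the correct sign there, apart from a null set.

A small perturbation of finite data avoids this null set and all ties, without changing any nonzero decision. Six comparisons, of $x_i$ with $c_i$ and $c_i\pm R$, then select either a negative decision or a polynomial in $x$ of bounded degree. Repeated use of (2) gives finite sign-rank. □

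## 8 Conclusion

Near generic regular boundary points, the dimension needed to cast an analytic score as metric learning is determined by its analytic equations. This separates scores that only reparametrize a Euclidean co-embedding, such as hyperbolic distance, from scores that no fixed dimension reproduces, such as distance in a nonflat symmetric space of higher rank.

Two questions remain open here. The proof gives no rate at which the dimension must grow with the data set. The characterization is also local: it does not say when local equations can be joined across exceptional or singular boundary points. For that reason the global upper bounds in the case studies were constructed directly.

## Bibliography

Agarwal, M., Agrawal, V., Basu, S., Garg, A., and Shiragur, K. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

Alon, N., Frankl, P., and Rödl, V. Geometrical realization of set systems and probabilistic communication complexity. In *Proceedings FOCS*, 1985.

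Ben-David, S., Eiron, N., and Simon, H. U. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

Brudnyi, Yu. A. A multidimensional analog of a theorem of Whitney. *Math. USSR-Sbornik*, 11, 1970.

Bun, M. and Juvekar, M. UPP$^{\rm cc}$ is not closed under intersection. arXiv:2610.37634, 2026.

Bun, M., Mande, N. S., and Thaler, J. Sign-rank can increase under intersection. arXiv:1903.00544, 2019.

Chernikov, A. and Starchenko, S. Regularity lemma for distal structures. *Journal of the European Mathematical Society*, 20, 2018.

Christ, M., Nagel, A., Stein, E. M., and Wainger, S. Singular and maximal Radon transforms: Analysis and geometry. *Annals of Mathematics*, 150, 1999.

Eakin, P. M. and Harris, G. A. When $\Phi(f)$ convergent implies $f$ is convergent. *Mathematische Annalen*, 229, 1977.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

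Frick, F., Hosseini, K., and Vasileuski, A. A $\mathbb Z_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510, 2026.

Gu, A., Sala, F., Gunel, B., and Ré, C. Learning mixed-curvature representations in product spaces. In *Proceedings ICLR*, 2019.

Hatami, H., Hatami, P., Pires, W., Tao, R., and Zhao, R. Lower bound methods for sign-rank and their limitations. In *Proceedings APPROX/RANDOM*, 2022.

Helgason, S. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

Járai, A. *Regularity Properties of Functional Equations in Several Variables*. Springer, 2005.

Liu, F.-C. and Tai, W.-S. Approximate Taylor polynomials and differentiation of functions. *Topological Methods in Nonlinear Analysis*, 3, 1994.

López, F., Pozzetti, B., Trettel, S., Strube, M., and Wienhard, A. Symmetric spaces for graph embeddings: A Finsler-Riemannian approach. In *Proceedings ICML*, 2021.

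Mirzazadeh, F., White, M., György, A., and Schuurmans, D. Scalable metric learning for co-embedding. In *Proceedings ECML PKDD*, 2015.

Nickel, M. and Kiela, D. Poincaré embeddings for learning hierarchical representations. In *Neural Information Processing Systems*, 2017.

Parcet, J., de la Salle, M., and Tablate, E. The local geometry of idempotent Schur multipliers. *Forum of Mathematics, Pi*, 13, 2025.

Paturi, R. and Simon, J. Probabilistic communication complexity. *Journal of Computer and System Sciences*, 33, 1986.

Razborov, A. A. and Sherstov, A. A. The sign-rank of AC$^0$. *SIAM Journal on Computing*, 39, 2010.

Rubinfeld, R. and Sudan, M. Robust characterizations of polynomials with applications to program testing. *SIAM Journal on Computing*, 25, 1996.

Stein, E. M. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

## A Auxiliary Lemmas

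The first lemma is standard.

**Lemma 1.** *Let $\pi_\delta\to\pi$ locally in $C^1$, where $\pi$ is a submersion almost everywhere. The images under $\pi_\delta$ of a finite absolutely continuous measure converge in total variation to its image under $\pi$, which is absolutely continuous.*

*Proof.* By approximation and a partition of unity, assume the measure has a continuous density supported in a small ball where $\pi$ is a submersion. Complete $\pi$ to a diffeomorphism by adding coordinate functions. The same functions complete $\pi_\delta$ for small $\delta$. Apply the change of variables formula and integrate out the added coordinates. □

Given measurable $X_1,\dots,X_l\subset X$ and $y\in Y$, push forward Lebesgue measure on $\{(a,b'):x(a,y)\in X_i\}$ by the map $(a,b')\mapsto y(x(a,y),b')$, where it is defined. Call $y'$ an *$i$-neighbor* of $y$ if the image has positive density at $y'$.

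**Lemma 2.** *Let $B_0\subset Y$ have positive measure. Suppose $\{a:x(a,y)\in X_i\}$ has positive measure for all $y\in B_0$ and all $i$. Then there are $B\subset B_0$ of positive measure and $c>0$ such that, for each $i$:*

*(a) the $i$-neighbors in $B$ of every $y\in B$ have measure at least $c$;*

*(b) a measurable function on $B$ that agrees at almost every pair of $i$-neighbors is almost everywhere constant.*

*Proof.* Fix $y=(b,t)\in B_0$. As $\delta\to0$, the maps

$$(a,\zeta)\mapsto\big(y(x(a,y),b+\delta\zeta)-y\big)/\delta$$

converge locally in $C^1$ to $(\zeta,-\langle H_b/H_t,\zeta\rangle)$. By (4), this limit is a submersion almost everywhere.

Take $a$ uniform subject to $x(a,y)\in X_i$, and $\zeta$ Gaussian. The limiting density is positive on a set $C_i(y)$ of positive measure, which we may take to be invariant under nonzero scalar multiplication. By Lemma 1,

$$\big|\{\theta\in C_i(y):\|\theta\|\le2,\ y+\delta\theta\text{ is not an }i\text{-neighbor of }y\}\big|\to0 .$$

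The theorems of Egorov and Lusin give a compact $B_1\subset B_0$ of positive measure with two properties. The convergence is uniform on $B_1$ along dyadic $\delta$, and the indicator of $C_i(y)$ varies continuously on $B_1$ in $L^1_{\rm loc}$.

Let $y_0\in B_1$ be a density point, and let $B$ be the part of $B_1$ within distance $\delta$ of $y_0$. Rescale this ball to the closed unit ball $\mathbb B$. We compare the neighbor relation with the symmetric kernel $k(z,z')=\mathbf 1[z'-z\in C_i(y_0)]$ on $\mathbb B$. Uniformly over $z\in B$, all but $o(1)$ in measure of the points $z'$ with $k(z,z')=1$ are $i$-neighbors of $z$ in $B$.

The function $z\mapsto\int_{\mathbb B}k(z,z')\,dz'$ is continuous and positive. This proves (a) for small $\delta$.

The twofold composition of $k$ is continuous and positive on the diagonal. Since $\mathbb B$ is compact and connected, some fixed power of $k$ is bounded below on $\mathbb B\times\mathbb B$. Consider paths of that length starting at a given point of $B$. Those that use a missing step have measure $o(1)$. So all but $o(1)$ of the endpoints are reached by a set of neighbor paths of positive measure.

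For almost every $y$, a function as in (b) therefore takes its value at $y$ on more than half of $B$. This proves (b). □

The next estimate is a weak form of the smoothing property of curved Radon transforms (see Christ et al., 1999).

**Lemma 3.** *Let $g$ be measurable with $|g|\le1$, and put $\mathcal Rg(y)=\int_{\mathbb A}g(x(a,y))\,da$. For compact $K\subset Y$ and small $h$,*

$$\int_K|\mathcal Rg(y+h)-\mathcal Rg(y)|\,dy\le C\|h\|^{1/6},$$

*where $C$ does not depend on $g$.*

*Proof.* By approximation, assume $g$ is smooth. Let $\chi\ge0$ be a smooth cutoff in $Y$ equal to one on $K$. Then

$$\int\chi\,|\Delta_h\mathcal Rg|^2=I(1,1)-I(1,0)-I(0,1)+I(0,0),$$

where

$$I(\tau,\tau')=\iiint g(x(a,y+\tau h))\,g(x(a',y+\tau'h))\,\chi(y)\,dy\,da\,da'.$$

Put $G=H_{b_1}/H_t$ and $\epsilon=\|h\|^{1/3}$. Smoothly remove the region $|G(a,y)-G(a',y)|\le\epsilon$, using a cutoff at scale $\epsilon$. By (4), this changes each integral by $O(\epsilon)$.

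On the remaining region, the map $y\mapsto(H(a,y+\tau h),H(a',y+\tau'h))$ has a Jacobian minor in $(b_1,t)$ of size at least a constant times $\epsilon$. Its derivative in $\tau$ or $\tau'$ therefore equals its derivative along a vector field $W$ in $y$, with

$$\|W\|=O(\|h\|/\epsilon),\qquad \|\nabla W\|=O(\|h\|/\epsilon^2).$$

Integration by parts bounds both derivatives of the truncated $I$ by $O(\|h\|/\epsilon^2)$. Hence $\int\chi|\Delta_h\mathcal Rg|^2=O(\|h\|^{1/3})$. The Cauchy–Schwarz inequality finishes the proof. □

The last lemma combines polynomial self-correction (Rubinfeld & Sudan, 1996) with the usual passage from approximate Taylor polynomials to smooth extensions (compare Liu & Tai, 1994). It uses Whitney's inequality (Brudnyi, 1970): if all $j$th differences of a bounded measurable function within a ball in $\mathbb R^n$ are at most $\epsilon$, then the function is almost everywhere within $C_{j,n}\epsilon$ of a polynomial of degree less than $j$.

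**Lemma 4.** *Let $g$ be bounded and measurable on a bounded set $B\subset\mathbb R^n$ of positive measure. Suppose that, for small $h$,*

$$\int_{\{y,\dots,y+jh\in B\}}|\Delta_h^jg(y)|\,dy=O(\|h\|^\tau).$$

*For every non-integer $\sigma$ with $0<\sigma<\min(\tau,j)$, the function $g$ is almost $C^\sigma$ on $B$.*

*Proof.* Extend $g$ by zero and fix a large constant $K=K(j)$. Call $(y,h)$ *bad at scale $\delta$* if $|\Delta_h^jg(y)|>\delta^\sigma$. Consider the proportion of bad pairs among those with $\|y-y_0\|,\|h\|\le K\delta$.

By Markov's inequality, the contribution of progressions inside $B$ has integral $O(\delta^{\tau-\sigma})$ over $y_0$. This is summable over dyadic $\delta$. The contribution of the other progressions tends to zero at density points of $B$. By Egorov's theorem, the proportion is uniformly $o(1)$ on a compact $B'\subset B$ of nearly full measure. We may assume that $g$ is approximately continuous at each point of $B'$.

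Fix $y_0\in B'$ and a small dyadic $\delta$. Write

$$g_h(y)=g(y)-(-1)^j\Delta_h^jg(y)=\sum_{l=1}^j\alpha_l\,g(y+lh).$$

For any $y$ within $4\delta$ of $y_0$, draw $h,h'$ independently from the ball of radius $\delta$. With probability $1-o(1)$, none of the pairs $(y+lh,h')$ and $(y+lh',h)$ is bad. Then $g_h(y)$ and $g_{h'}(y)$ are both within $O(\delta^\sigma)$ of

$$\sum_{l,l'}\alpha_l\alpha_{l'}\,g(y+lh+l'h').$$

So the median $g^*(y)$ of $g_h(y)$ is within $O(\delta^\sigma)$ of $g_h(y)$ for all but an $o(1)$ proportion of $h$.

Take any progression $y,\dots,y+je$ in the ball of radius $4\delta$, and now draw $h,h'$ from the ball of radius $\delta/(j+1)$. With probability $1-o(1)$,

$$\begin{aligned}\Delta_e^jg^*(y)&=\sum_{i=0}^j(-1)^{j-i}\binom ji\,g_{h+ih'}(y+ie)+O(\delta^\sigma)\\&=\sum_{l=1}^j\alpha_l\,\Delta^j_{e+lh'}g(y+lh)+O(\delta^\sigma)=O(\delta^\sigma).\end{aligned}$$

The left side is not random, so the bound always holds. Whitney's inequality gives a polynomial $P_{y_0,\delta}$ within $O(\delta^\sigma)$ of $g^*$. It is also within $O(\delta^\sigma)$ of $g$ on all but an $o(1)$ proportion of the ball.

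Two polynomials of degree less than $j$ that differ by $O(\delta^\sigma)$ on half of a ball of radius $\delta$ have $\alpha$th derivatives differing by $O(\delta^{\sigma-|\alpha|})$ there. Apply this to consecutive dyadic scales.

- For $|\alpha|<\sigma$, the values $\partial^\alpha P_{y_0,\delta}(y_0)$ converge to a bounded limit $g^{(\alpha)}(y_0)$, with error $O(\delta^{\sigma-|\alpha|})$.
- For $|\alpha|>\sigma$, they are $O(\delta^{\sigma-|\alpha|})$.

Approximate continuity gives $g^{(0)}=g$ on $B'$. Finally, compare the polynomials at $y_0,y_1\in B'$ at a scale comparable to their distance. For $|\alpha|<\sigma$ this yields

$$g^{(\alpha)}(y_1)=\sum_{|\alpha+\alpha'|<\sigma}g^{(\alpha+\alpha')}(y_0)\frac{(y_1-y_0)^{\alpha'}}{\alpha'!}+O\big(\|y_1-y_0\|^{\sigma-|\alpha|}\big).$$

By Whitney's extension theorem (Stein, 1970, Chapter VI), bounded functions satisfying these relations on a closed set are the derivatives of a $C^\sigma$ function on $\mathbb R^n$. □
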